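# A Short Convergence Proof for the Tight Framelet Algorithm for Missing Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Chan, Shen and Shen introduced a tight frame iteration that fills in missing pixels by soft thresholding the high-frequency coefficients while holding the low-frequency ones fixed. Assuming that the smallest singular value $\mu$ of the low-pass matrix is positive, they proved that it converges to a unique fixed point with factor $1-\mu^2$. By a separate argument they showed that the limiting coefficients solve a constrained minimization problem. We derive both results, under the same assumption, from one identity and one estimate. The limit is obtained at the outset as a minimizer, so neither Cauchy sequences nor subdifferentials are needed. For spline framelets with Neumann boundary conditions, we also show without computing eigenvalues that $\mu>0$ exactly when there is only one level or the side length of the image is odd.

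## 1 Introduction

Missing data recovery asks for an image on a finite set $\Omega$ of pixels when its values have been observed only on a subset $\Lambda$. Inpainting and impulse noise removal are both of this kind. Tight frame methods repeatedly threshold the frame coefficients of the current image, synthesize a new image from them, and restore the observed values on $\Lambda$.

Cai, Chan and Shen [3] proved the convergence of such an iteration through the theory of proximal forward-backward splitting [5]; see [2, 4] for related algorithms. To obtain an explicit rate, Cai, Chan, Shen and Shen [1] froze the low-frequency coefficients. Their main theorem [1, Theorem 4.2] gives convergence to a unique fixed point with factor $1-\mu^2$, provided that the smallest singular value $\mu$ of the low-pass matrix is positive. Its companion [1, Theorem 4.6] identifies the limiting coefficients as a constrained minimizer. For the first result they bound the iterates, verify the Cauchy property, pass to the limit, and then treat uniqueness and the rate. For the second they prove two lemmas on subdifferentials and verify Fermat's rule.

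In this paper we construct the limit before looking at the iterates. We write one function of an image and a coefficient vector in two ways, and take a point where it is smallest. The two expressions show that this point is fixed by the algorithm. A single estimate then gives convergence, uniqueness and the factor $1-\mu^2$. The minimization property holds by construction, and the minimizer is seen to be unique.

The ingredients are known. The contraction estimate is the one in [1]. The function we minimize is a surrogate functional of the type used by Daubechies, Defrise and De Mol [6], and for the view of framelet inpainting as alternating minimization we refer to [2]. Taking a minimizer as the fixed point of a shrinkage iteration is also familiar, for example from the work of Wang, Yang, Yin and Zhang [9] on total variation.

Our contribution is to combine these ideas so that one step replaces both the Cauchy argument and the subdifferential calculus of [1]. If only convergence is wanted, one can instead follow the contraction estimate by a citation of Banach's fixed point theorem, and we do not claim to be shorter than that. That route, however, keeps the Cauchy argument inside the citation and leaves the minimization property to be proved.

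The paper is arranged as follows. Section 2 collects the facts on tight frames that we use, and Section 3 states the algorithm. Section 4 contains the analysis, and Section 5 concludes.

## 2 Tight Frames

We regard images as vectors in $\mathbb R^d$, where $d=|\Omega|$, and write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A real $K\times d$ matrix $\mathcal A$ is a *tight frame* if $\mathcal A^*\mathcal A=I$. As in [1], we split it into a $d\times d$ low-pass block and a high-pass block, and split coefficient vectors $\alpha\in\mathbb R^K$ accordingly:

$$
\mathcal A=\begin{bmatrix}\mathcal L_L\\ \mathcal A_L\end{bmatrix},\qquad
\alpha=\begin{bmatrix}\alpha_1\\ \alpha_2\end{bmatrix}.
$$

Let $\mu$ be the smallest singular value of $\mathcal L_L$. Since $\|\mathcal A_Lx\|^2=\|x\|^2-\|\mathcal L_Lx\|^2$, we have

$$
\|\mathcal A_L^*\|^2=\|\mathcal A_L\|^2=1-\mu^2. \tag{2.1}
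$$

The convergence and minimization theorems use no further structure of $\mathcal A$.

The frames in [1] are the $L$-level spline framelet systems of order $2m$, with $L,m\ge1$, obtained from the unitary extension principle [8]. We describe their low-pass block, which is needed only in Proposition 4.3. Under Neumann boundary conditions, a signal $x\in\mathbb R^N$ is identified with its extension to $\mathbb Z$ satisfying

$$
x(1-j)=x(j),\qquad x(j+2N)=x(j). \tag{2.2}
$$

For each integer $s\geq 1$, these conditions are preserved by the operator

$$
(M_sx)(j)=\tfrac14\big(x(j-s)+2x(j)+x(j+s)\big).
$$

The spline low-pass filter is the $m$-fold convolution of $\frac14[1,2,1]$, and its taps are spaced $2^{\ell-1}$ apart at level $\ell$. Hence

$$
\mathcal L_L=M_{2^{L-1}}^m\cdots M_2^mM_1^m. \tag{2.3}
$$

For $N\times N$ images, $\mathcal L_L$ is the Kronecker product of this matrix with itself.

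## 3 Algorithm for Recovering Missing Data

Let $P_\Lambda$ be the orthogonal projection that keeps the pixels in $\Lambda$ and sets the others to zero. Fix a vector $u\ge0$ with one entry for each row of $\mathcal A_L$. The soft thresholding operator [7] is

$$
(\mathcal Ty)(i)=t_{u(i)}(y(i)),\qquad t_\lambda(a)=\operatorname{sgn}(a)\max(|a|-\lambda,0).
$$

It has two standard properties:

$$
\|\mathcal Ty-\mathcal Tz\|\le\|y-z\|, \tag{3.1}
$$

$$
\mathcal Ty\ \text{ is the unique minimizer of }\ z\mapsto\tfrac12\|y-z\|^2+\|\operatorname{diag}(u)z\|_1. \tag{3.2}
$$

Both are checked one coordinate at a time. The function $t_\lambda$ is continuous and piecewise linear with slopes $0$ or $1$, which gives (3.1). The continuous function $b\mapsto\frac12(a-b)^2+\lambda|b|$ has derivative $b-a+\lambda\operatorname{sgn}(b)$ at $b\ne0$. This is negative for $b<t_\lambda(a)$ and positive for $b>t_\lambda(a)$, which gives (3.2).

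Let $f^0\in\mathbb R^d$ be an initial guess that agrees with the observations on $\Lambda$, and put

$$
X=\{f\in\mathbb R^d: P_\Lambda f=P_\Lambda f^0\},\qquad
\Gamma=\{\alpha\in\mathbb R^K:\alpha_1=\mathcal L_Lf^0\}.
$$

Define the shrinkage step $\mathcal S:\mathbb R^d\to\Gamma$ and the reconstruction step $\mathcal R:\mathbb R^K\to X$ by

$$
\mathcal Sf=\begin{bmatrix}\mathcal L_Lf^0\\ \mathcal T\mathcal A_Lf\end{bmatrix},\qquad
\mathcal R\alpha=P_\Lambda f^0+(I-P_\Lambda)\mathcal A^*\alpha .
$$

In this notation, Algorithm 1 of [1] reads as follows.

**Algorithm 1** *For $k=0,1,\dots$, set $\alpha^k=\mathcal Sf^k$ and $f^{k+1}=\mathcal R\alpha^k$.*

The minimization problem attached to it in [1] is

$$
\min_{\alpha\in\Gamma}F(\alpha), \tag{3.3}
$$

where

$$
F(\alpha)=\tfrac12\|P_\Lambda(f^0-\mathcal A^*\alpha)\|^2+\tfrac12\|(I-\mathcal A\mathcal A^*)\alpha\|^2+\|\operatorname{diag}(u)\alpha_2\|_1 .
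$$

## 4 Analysis of Algorithm 1

We first prove the convergence theorem and decide when its hypothesis holds for spline framelets. We then read off the minimization property. Last, we record how the same proof takes the set $\Lambda$ into account.

### 4.1 Convergence

In the following identity, the left side displays the best $f$ for a given $\alpha$, and the right side displays the best $\alpha$ for a given $f$.

**Lemma 4.1** *For all $f\in X$ and $\alpha\in\Gamma$,*

$$
F(\alpha)+\tfrac12\|f-\mathcal R\alpha\|^2
=\tfrac12\|\mathcal L_L(f-f^0)\|^2+\tfrac12\|\mathcal A_Lf-\alpha_2\|^2+\|\operatorname{diag}(u)\alpha_2\|_1. \tag{4.1}
$$

**Proof:** Both sides equal $\frac12\|\mathcal Af-\alpha\|^2+\|\operatorname{diag}(u)\alpha_2\|_1$. For the right side, split $\mathcal Af-\alpha$ into its two blocks. For the left side, note that $\mathcal A$ is an isometry and apply the Pythagorean theorem to the orthogonal projections $\mathcal A\mathcal A^*$ and $P_\Lambda$:

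$$
\begin{aligned}
\|\mathcal Af-\alpha\|^2&=\|(I-\mathcal A\mathcal A^*)\alpha\|^2+\|f-\mathcal A^*\alpha\|^2\\
&=\|(I-\mathcal A\mathcal A^*)\alpha\|^2+\|P_\Lambda(f^0-\mathcal A^*\alpha)\|^2+\|f-\mathcal R\alpha\|^2. \qquad\square
\end{aligned}
$$

We denote the common value of the two sides of (4.1) by $E(f,\alpha)$.

**Theorem 4.2** *Assume that $\mu>0$, and let $\rho=1-\mu^2$. Then $\mathcal R\mathcal S$ has exactly one fixed point, that is, exactly one $v\in\mathbb R^d$ satisfies*

$$
v=P_\Lambda f^0+(I-P_\Lambda)\mathcal A^*\begin{bmatrix}\mathcal L_Lf^0\\ \mathcal T\mathcal A_Lv\end{bmatrix}. \tag{4.2}
$$

*Moreover,*

$$
\|\mathcal R\mathcal Sf-v\|\le\rho\,\|f-v\|\qquad\text{for all } f\in\mathbb R^d. \tag{4.3}
$$

*In particular, Algorithm 1 converges to $v$ with factor $\rho$, and $\|f^k-v\|\le\rho^k\|f^0-v\|$.*

**Proof:** Since $\mu>0$, a bound on the right side of (4.1) bounds first $f$ and then $\alpha_2$. Thus the continuous function $E$ has compact sublevel sets in $X\times\Gamma$, and it attains its minimum at some $(v,\beta)$.

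For $\alpha=\beta$, the left side of (4.1) is smallest only at $f=\mathcal R\beta$. For $f=v$, the right side is smallest only at $\alpha=\mathcal Sv$, by (3.2). Hence

$$
v=\mathcal R\beta,\qquad \beta=\mathcal Sv, \tag{4.4}
$$

which gives (4.2). For any $f$, the vectors $\mathcal Sf$ and $\mathcal Sv$ have the same first block. Therefore, by (3.1) and (2.1),

$$
\|\mathcal R\mathcal Sf-v\|
=\|(I-P_\Lambda)\mathcal A_L^*(\mathcal T\mathcal A_Lf-\mathcal T\mathcal A_Lv)\|
\le\|\mathcal A_L\|^2\|f-v\|=\rho\,\|f-v\|.
$$

This is (4.3). As $\rho<1$, it also excludes a second fixed point. □

By (4.3), once $\mathcal R$ and $\mathcal S$ are fixed, every starting point leads to the same limit. The maps themselves depend on $P_\Lambda f^0$ and $\mathcal L_Lf^0$, so changing these data can change $v$.

We next turn to the hypothesis $\mu>0$. In [1, Proposition 4.3] it is verified, by means of the discrete cosine transform, when $N$ divides none of the numbers $2^{L-1}p$ with $1\le p<N$. That condition says that $N$ and $2^{L-1}$ are coprime, so it is the same as the one below.

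**Proposition 4.3** *For the spline low-pass matrix (2.3), and for its Kronecker square, $\mu>0$ if and only if $L=1$ or $N$ is odd.*

**Proof:** In both cases, $\mu>0$ if and only if $M_s$ is nonsingular for each $s=1,2,4,\dots,2^{L-1}$. For $x$ satisfying (2.2),

$$
\sum_{j=1}^{2N}x(j)\,(M_sx)(j)=\frac14\sum_{j=1}^{2N}\big(x(j)+x(j+s)\big)^2 .
$$

Hence $M_sx=0$ if and only if $x(j+s)=-x(j)$ for all $j$. For $s=1$, this relation and $x(0)=x(1)$ force $x=0$. For even $s$ and odd $N$, it gives $x(j)=x(j+sN)=-x(j)$, so again $x=0$. For even $N$, the $4$-periodic sequence with $x(0)=x(1)=1$ and $x(2)=x(3)=-1$ satisfies (2.2) and $M_2x=0$. □

### 4.2 Minimization

Because the limit was found by minimizing $E$, no optimality condition remains to be checked.

**Theorem 4.4** *Assume that $\mu>0$, and let $v$ be as in Theorem 4.2. Then $\alpha^k$ converges to $\beta=\mathcal Sv$, and $\beta$ is the unique solution of (3.3).*

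**Proof:** By (3.1) and (2.1), $\|\alpha^k-\beta\|\le\|f^k-v\|\to0$. Every minimizer of $E$ satisfies (4.4), and the fixed point is unique, so $(v,\beta)$ is the only minimizer of $E$. By the left side of (4.1), a vector $\alpha\in\Gamma$ solves (3.3) if and only if $(\mathcal R\alpha,\alpha)$ minimizes $E$, that is, if and only if $\alpha=\beta$. □

### 4.3 A Role of the Observed Set

The factor $1-\mu^2$ does not depend on which pixels are missing. The same proof gives a factor that does. Suppose that $\Lambda\neq\Omega$, and let

$$
\mu_\Lambda=\min\{\|\mathcal L_Lx\|:\ \|x\|=1,\ P_\Lambda x=0\}\ \ge\ \mu .
$$

**Corollary 4.5** *Assume only that $\mu_\Lambda>0$. Then the conclusions of Theorems 4.2 and 4.4 hold with $\rho=1-\mu_\Lambda^2$, provided that (4.3) is restricted to $f\in X$.*

**Proof:** For $f\in X$ we have $\|\mathcal L_L(f-f^0)\|\ge\mu_\Lambda\|f-f^0\|$, so $E$ again has a minimizer $(v,\beta)$, and (4.4) follows as before. Put $B=\mathcal A_L(I-P_\Lambda)$. Then $\|B\|^2=1-\mu_\Lambda^2$, $(I-P_\Lambda)\mathcal A_L^*=B^*$, and $\mathcal A_L(f-v)=B(f-v)$ for $f\in X$. The estimate in the proof of Theorem 4.2 therefore holds on $X$ with $\|B\|^2$ in place of $\|\mathcal A_L\|^2$. All iterates and all fixed points lie in $X$, so the remaining steps are unchanged. □

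## 5 Conclusion

For a tight frame with nonsingular low-pass block, we have obtained the convergence theorem of [1], with its factor $1-\mu^2$, together with the minimization property of the limit. Minimizing the two sides of (4.1) produces the fixed point and the solution of (3.3) at the same time, and one contraction estimate shows that the iterates approach them. For spline framelets with Neumann boundary conditions and more than one level, the nonsingularity assumption means precisely that the side length of the image is odd.
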